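# A SHORT CONVERGENCE PROOF FOR A LINESEARCH PROJECTION METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the strong convergence theorem of Zhu, Yao and Postolache for a linesearch projection method in a real Hilbert space. The bifunction is pseudomonotone, jointly sequentially weakly continuous, convex in its second variable and zero on the diagonal. The operator is a Lipschitz pseudocontraction, and a common solution is assumed to exist. The conditions on the parameters are slightly weaker than the original ones. The proof uses no subgradients, and it needs no case distinction on the linesearch steps or on the monotonicity of the error.

**Keywords:** pseudomonotone equilibrium problem, fixed point problem, pseudocontractive operator, linesearch, strong convergence.

**MSC2010:** 90C25, 47J25, 47J40, 65K10.

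## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem for a bifunction $f:C\times C\to\mathbb R$ (see [3]) asks for a point $q\in C$ with

$$f(q,y)\ge 0,\quad \forall y\in C. \tag{1}$$

We write $Sol(f,C)$ for its solution set, and $Fix(S)$ for the fixed point set of an operator $S:C\to C$.

Many methods for (1) start from the auxiliary problem of Mastroeni [10]. Tran, Muu and Nguyen [15] showed that an Armijo linesearch removes the need for a Lipschitz-type condition on $f$. Vuong, Strodiot and Nguyen [16] and Nguyen, Strodiot and Nguyen [13] combined such linesearches with fixed point iterations. Zhu, Yao and Postolache [20] joined a linesearch and a projection with an Ishikawa step [7] and a viscosity step [12]. Their main result, [20, Theorem 3.1], states that the iterates converge strongly to a point of $Sol(f,C)\cap Fix(S)$. It assumes that this set is nonempty, that $f$ is pseudomonotone with suitable convexity and weak continuity, and that $S$ is a Lipschitz pseudocontraction.

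The proof in [20] relies on the auxiliary problem principle, a continuity theorem for subdifferentials [16], a boundedness lemma for proximal points [5], an estimate for the Ishikawa step, a demiclosedness principle [19], and the sequence lemmas of Xu [17] and Maingé [9]. It also has two nested case distinctions. The outer one asks whether the error is eventually monotone. The inner one asks whether the linesearch steps stay away from zero.

The outer distinction can be delegated to the lemma of Saejung and Yotkaew [14] or to the general theorem of Aoyama and Kohsaka [1], but these results leave the analysis of the linesearch untouched. Subgradient bounds and the inner distinction also occur in the analysis of a related method by Deng, Hu and Fang [4].

The purpose of this note is to prove the theorem of [20] from textbook facts about Hilbert spaces, with neither case distinction. Three observations make the proof short.

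1. The accepted trial point of the linesearch can be compared with the projection through values of $f$ alone. No subgradient or separating half-space is needed.
2. This comparison shows that the preceding trial point is asymptotically equal to the base point, whatever the step sizes are. The inequality at that trial point then gives (1) directly, without first showing that the proximal residual tends to zero.
3. If the residual terms are kept in the viscosity recursion, only one subsequence has to be examined.

The first two observations form Proposition 3.1, which is the main simplification. It builds on the convexity inequality in [20, Proposition 3.1(iii)], on the usual Armijo comparison with a rejected step, and on the scaling argument behind the auxiliary problem principle [10]. The third is a known device from the literature on split fixed point problems; see, e.g., [18]. The lemmas of Section 2 are also known in substance, and we include their proofs.

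## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. Besides Banach's contraction principle, we use the following standard facts (see [2]).

- Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.
- If $g:C\to\mathbb R$ is convex and continuous, $z\in H$ and $\tau>0$, then $g+\frac1{2\tau}\|\cdot-z\|^2$ has exactly one minimizer on $C$.
- The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $x\in H$ and $y\in K$,

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0,\qquad \|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2. \tag{2}$$

An operator $S:C\to C$ is *pseudocontractive* if, with $A:=I-S$,

$$\|Sx-Sy\|^2\le\|x-y\|^2+\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Expanding the left side shows that this is equivalent to the monotonicity of $A$, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$.

The assumptions on $f:C\times C\to\mathbb R$ are as follows.

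- **(f1)** $f(x,x)=0$ for all $x\in C$.
- **(f2)** If $a_n\rightharpoonup a$ and $b_n\rightharpoonup b$ in $C$, then $f(a_n,b_n)\to f(a,b)$.
- **(f3)** $f(x,\cdot)$ is convex on $C$ for all $x\in C$.
- **(f4)** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Lemma 2.1.** *Let $f$ satisfy (f2). If $\{a_n\},\{a_n'\},\{b_n\},\{b_n'\}$ are bounded sequences in $C$ with $a_n-a_n'\to0$ and $b_n-b_n'\to0$, then $f(a_n,b_n)-f(a_n',b_n')\to0$.*

*Proof.* Every subsequence has a further subsequence along which $a_n\rightharpoonup a$ and $b_n\rightharpoonup b$ for some $a,b\in C$. Along it, both terms tend to $f(a,b)$. □

The next lemma is Minty's argument [11].

**Lemma 2.2.** *Let $g:C\times C\to\mathbb R$ be norm continuous and satisfy (f1), (f3) and (f4). Then*

$$Sol(g,C)=\{q\in C: g(y,q)\le0,\ \forall y\in C\}. \tag{3}$$

*In particular, $Sol(g,C)$ is closed and convex.*

*Proof.* The inclusion $\subset$ follows from (f4). Let $q$ belong to the right side. For $y\in C$ and $t\in(0,1]$, put $y_t=(1-t)q+ty$. Then

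$$0=g(y_t,y_t)\le(1-t)g(y_t,q)+tg(y_t,y)\le tg(y_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $g(q,y)\ge0$. Finally, the right side of (3) is an intersection of closed convex sets. □

**Lemma 2.3.** *Let $S:C\to C$ be $\kappa$-Lipschitz and pseudocontractive, and let $A=I-S$.*

(i) *$Fix(S)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup q$ and $Ax_n\to0$, then $q\in Fix(S)$.*

(ii) *Let $x\in C$, $p\in Fix(S)$, $0\le\varsigma\le\vartheta\le1$ and $z=(1-\varsigma)x+\varsigma S[(1-\vartheta)x+\vartheta Sx]$. Then $\|z-x\|\le(1+\kappa)\|Ax\|$ and*

$$\|z-p\|^2\le\|x-p\|^2-\varsigma\vartheta(1-2\vartheta-\kappa^2\vartheta^2)\|Ax\|^2. \tag{4}$$

*Proof.* (i) Since $A$ is monotone and continuous, Lemma 2.2 applies to $g(x,y)=\langle Ax,y-x\rangle$. As $g(x,Sx)=-\|Ax\|^2$, we have $Sol(g,C)=Fix(S)$, so this set is closed and convex. For $y\in C$,

$$g(y,q)=\lim_n\langle Ay,x_n-y\rangle\le\lim_n\langle Ax_n,x_n-y\rangle=0,$$

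and (3) gives $q\in Fix(S)$.

(ii) Put $\tilde x=x-\vartheta Ax\in C$ and $e=x-S\tilde x=A\tilde x+\vartheta Ax$. Then $z=x-\varsigma e$ and $\|e-Ax\|=\|Sx-S\tilde x\|\le\kappa\vartheta\|Ax\|$, which gives the first bound. Since $Ap=0$, monotonicity yields $\langle Ax,x-p\rangle\ge0$ and $\langle A\tilde x,\tilde x-p\rangle\ge0$. Hence

$$\begin{aligned}2\langle e,x-p\rangle&\ge2\langle A\tilde x,x-\tilde x\rangle=2\vartheta\langle e-\vartheta Ax,Ax\rangle\\&=\vartheta\big(\|e\|^2+(1-2\vartheta)\|Ax\|^2-\|e-Ax\|^2\big)\\&\ge\vartheta\|e\|^2+\vartheta(1-2\vartheta-\kappa^2\vartheta^2)\|Ax\|^2.\end{aligned}$$

Insert this into $\|z-p\|^2=\|x-p\|^2-2\varsigma\langle e,x-p\rangle+\varsigma^2\|e\|^2$ and use $\varsigma\le\vartheta$. □

## 3. Main results

In this section $f$ satisfies (f1)–(f4), $S:C\to C$ is $\kappa$-Lipschitz and pseudocontractive, and $A=I-S$. The map $\psi:C\to C$ is a contraction with constant $\rho\in[0,1)$, and $\sigma\in(0,1)$ is fixed. The parameters satisfy, for all $n\ge0$:

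- **(C1)** $0<\underline\varsigma\le\varsigma_n\le\vartheta_n\le\overline\vartheta<\dfrac1{1+\sqrt{1+\kappa^2}}$;
- **(C2)** $0<\underline\tau\le\tau_n<\epsilon_n\le\overline\tau<\infty$;
- **(C3)** $\gamma_n\in[0,1]$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;
- **(C4)** $\mu_n\in[0,1]$ and $\limsup_n\mu_n<1$.

**Algorithm 3.1** ([20]). Choose $x_0\in C$. Given $x_n$, proceed as follows.

*Step 1.* Put

$$z_n=(1-\varsigma_n)x_n+\varsigma_nS[(1-\vartheta_n)x_n+\vartheta_nSx_n].$$

*Step 2.* Put

$$y_n=\arg\min_{y\in C}\Big\{f(z_n,y)+\frac1{2\tau_n}\|y-z_n\|^2\Big\},\qquad \ell_n=\|y_n-z_n\|.$$

*Step 3.* For $m\ge0$ let $u_{n,m}=(1-\sigma^m)z_n+\sigma^my_n$. Let $m_n$ be the least $m\ge1$ with

$$f(u_{n,m},y_n)+\frac{\ell_n^2}{2\epsilon_n}\le0. \tag{5}$$

Put $\sigma_n=\sigma^{m_n}$ and $u_n=u_{n,m_n}$.

*Step 4.* With $C_n=\{y\in C:f(u_n,y)\le0\}$ and $w_n=P_{C_n}z_n$, put

$$v_n=\mu_nz_n+(1-\mu_n)w_n,\qquad x_{n+1}=\gamma_n\psi(x_n)+(1-\gamma_n)v_n.$$

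**Remark 3.1.** This setting covers that of [20]. There one assumes in addition that $f(x,\cdot)$ is subdifferentiable, that (f2) holds on an open set containing $C$, that $\liminf_n\mu_n>0$, and that fixed gaps separate $\varsigma_n$ from $\vartheta_n$ and $\tau_n$ from $\epsilon_n$.

When $y_n=z_n$, the algorithm in [20] skips the linesearch and sets $u_n=z_n$. Step 3 gives the same point, with $m_n=1$. We have also made two implicit conventions explicit. The initial point must lie in $C$ for $Sx_0$ and $\psi(x_0)$ to be defined. The weights $\mu_n$ lie in $[0,1]$; under the conditions of [20] this holds for all large $n$, which suffices because the iteration can be restarted at any index.

**Remark 3.2.** The algorithm is well defined. If $x_n\in C$, then $z_n\in C$, and $y_n$ exists and is unique. Compare $y_n$ with the point $z_n+t(y-z_n)$ in Step 2. By (f1) and (f3),

$$f(z_n,y_n)+\frac{\ell_n^2}{2\tau_n}\le tf(z_n,y)+\frac{t^2}{2\underline\tau}\|y-z_n\|^2,\quad\forall y\in C,\ t\in[0,1]. \tag{6}$$

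Taking $t=0$ gives

$$f(z_n,y_n)\le-\frac{\ell_n^2}{2\tau_n}. \tag{7}$$

If $\ell_n>0$, then as $m\to\infty$ the left side of (5) tends to $f(z_n,y_n)+\ell_n^2/(2\epsilon_n)$, which is negative by (7) and (C2). So $m_n$ exists. The set $C_n$ is closed and convex and contains $u_n$. Thus $w_n$ exists and $x_{n+1}\in C$.

In what follows, a limit *along* an infinite set $J\subset\mathbb N$ is a limit as $n\to\infty$ with $n\in J$.

**Proposition 3.1.** *If $z_n\rightharpoonup q$ and $z_n-w_n\to0$ along an infinite set $J$, then $q\in Sol(f,C)$.*

*Proof.* All indices are taken in $J$. The sequences $\{z_n\}$ and $\{w_n\}$ are bounded.

We first show that $\{\ell_n\}$ is bounded. Otherwise $1\le\ell_n\to\infty$ along a subsequence, and the points $s_n=z_n+\ell_n^{-2}(y_n-z_n)\in C$ satisfy $s_n-z_n\to0$. Then $f(z_n,s_n)\to0$ by Lemma 2.1 and (f1). But (f3) and (7) give $f(z_n,s_n)\le\ell_n^{-2}f(z_n,y_n)\le-1/(2\overline\tau)$, a contradiction. Hence the points $y_n$ and $u_{n,m}$ stay in a bounded set.

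Next consider the accepted trial point $u_n$. By (f1), (f3) and (5),

$$0=f(u_n,u_n)\le(1-\sigma_n)f(u_n,z_n)-\frac{\sigma_n\ell_n^2}{2\epsilon_n}.$$

Since $f(u_n,w_n)\le0$, Lemma 2.1 yields

$$\frac{\sigma_n\ell_n^2}{2\overline\tau}\le|f(u_n,z_n)-f(u_n,w_n)|\to0.$$

As $(\sigma_n\ell_n)^2\le\sigma_n\ell_n^2$, it follows that $\sigma_n\ell_n\to0$.

Now consider the preceding trial point $\hat u_n=u_{n,m_n-1}$. It satisfies $\|\hat u_n-z_n\|=\sigma_n\ell_n/\sigma\to0$ and

$$f(\hat u_n,y_n)+\frac{\ell_n^2}{2\tau_n}\ge f(\hat u_n,y_n)+\frac{\ell_n^2}{2\epsilon_n}\ge0. \tag{8}$$

The last inequality holds by the minimality of $m_n$, or by $f(y_n,y_n)=0$ when $m_n=1$. Subtracting (8) from (6) eliminates $\ell_n$:

$$f(z_n,y_n)-f(\hat u_n,y_n)\le tf(z_n,y)+\frac{t^2}{2\underline\tau}\|y-z_n\|^2,\quad\forall y\in C,\ t\in(0,1].$$

The left side tends to $0$ by Lemma 2.1, and $f(z_n,y)\to f(q,y)$ by (f2). Therefore

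$$0\le f(q,y)+\frac t{2\underline\tau}\sup_{n\in J}\|y-z_n\|^2.$$

Letting $t\to0$ gives $f(q,y)\ge0$ for every $y\in C$. □

**Theorem 3.1.** *Under the assumptions of this section, suppose that $\Omega:=Sol(f,C)\cap Fix(S)$ is nonempty. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $p$ with $p=P_\Omega\psi(p)$.*

*Proof.* By Lemmas 2.2 and 2.3(i), $\Omega$ is closed and convex. So $P_\Omega\psi$ is a contraction of $C$ and has a unique fixed point $p$. Put $h=\psi(p)-p$. By (2),

$$\langle h,q-p\rangle\le0,\quad\forall q\in\Omega. \tag{9}$$

By (f4), $p\in C_n$ for all $n$. The constant $c=\underline\varsigma^2(1-2\overline\vartheta-\kappa^2\overline\vartheta^2)$ is positive by (C1). Convexity of $\|\cdot\|^2$, (2) and (4) give

$$\|v_n-p\|^2\le\|z_n-p\|^2-(1-\mu_n)\|z_n-w_n\|^2\le\|x_n-p\|^2-d_n, \tag{10}$$

where

$$d_n=c\|Ax_n\|^2+(1-\mu_n)\|z_n-w_n\|^2\ge0.$$

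By Step 4,

$$x_{n+1}-p-\gamma_nh=\gamma_n(\psi(x_n)-\psi(p))+(1-\gamma_n)(v_n-p). \tag{11}$$

Thus $\|x_{n+1}-p\|\le(1-(1-\rho)\gamma_n)\|x_n-p\|+\gamma_n\|h\|$, and induction gives $\|x_n-p\|\le\max\{\|x_0-p\|,\|h\|/(1-\rho)\}$. So $\{x_n\}$, $\{v_n\}$ and $\{\psi(x_n)\}$ are bounded.

Put $\beta=1-\rho^2\in(0,1]$. Apply $\|a\|^2\le\|a-b\|^2+2\langle b,a\rangle$ with $a=x_{n+1}-p$ and $b=\gamma_nh$. By (11), convexity of $\|\cdot\|^2$ and (10),

$$\|x_{n+1}-p\|^2\le(1-\beta\gamma_n)\|x_n-p\|^2+r_n, \tag{12}$$

where

$$r_n=2\gamma_n\langle h,x_{n+1}-p\rangle-(1-\gamma_n)d_n.$$

Fix $\eta>0$. We claim that $r_n\le\beta\gamma_n\eta$ for all large $n$. If not, $r_n>\beta\gamma_n\eta$ for all $n$ in an infinite set $J$. For these $n$ we have $\gamma_n>0$ and

$$2\langle h,x_{n+1}-p\rangle>\beta\eta,\qquad(1-\gamma_n)d_n<2\gamma_n\langle h,x_{n+1}-p\rangle. \tag{13}$$

After shrinking $J$, we may assume that $x_n\rightharpoonup q\in C$ along $J$. Since $\gamma_n\to0$, the second inequality in (13) gives $d_n\to0$ along $J$. By (C4), Lemma 2.3(ii) and Step 4, it follows that along $J$,

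$$Ax_n\to0,\qquad z_n-w_n\to0,\qquad z_n-x_n\to0,\qquad x_{n+1}-z_n\to0.$$

Hence $q\in Fix(S)$ by Lemma 2.3(i), and $q\in Sol(f,C)$ by Proposition 3.1. Also $x_{n+1}\rightharpoonup q$ along $J$. The first inequality in (13) now gives $2\langle h,q-p\rangle\ge\beta\eta>0$, contrary to (9). This proves the claim.

By the claim and (12), there is $N$ such that

$$\|x_{n+1}-p\|^2-\eta\le(1-\beta\gamma_n)\big(\|x_n-p\|^2-\eta\big),\quad\forall n\ge N.$$

Iterate this inequality. Since $\sum_n\gamma_n=\infty$, we have $\prod_{n\ge N}(1-\beta\gamma_n)=0$, so $\limsup_n\|x_n-p\|^2\le\eta$. As $\eta>0$ was arbitrary, $x_n\to p$. □

We also recover [20, Theorem 3.2].

**Corollary 3.1.** *Let $f$ satisfy (f1)–(f4) with $Sol(f,C)\ne\emptyset$, let $\psi:C\to C$ be a contraction, and let (C2)–(C4) hold. If Step 1 of Algorithm 3.1 is replaced by $z_n=x_n$, then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_{Sol(f,C)}\psi(p)$.*

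*Proof.* Apply Theorem 3.1 with $S=I$, $\kappa=1$ and $\varsigma_n=\vartheta_n=1/3$. □

**Remark 3.3.** In passing from its inequality (37) to (38), the proof in [20] replaces $\|z_n-y\|^2$ by $\|q-y\|^2$ on the larger side of an inequality, knowing only that $z_n\rightharpoonup q$. Weak convergence does not justify this in infinite dimensions. Proposition 3.1 avoids the difficulty, because the factor $t^2$ in (6) makes boundedness of these norms sufficient.

**Remark 3.4.** We used (f2) only through norm continuity, the conclusion of Lemma 2.1, and the inequality $\limsup_n f(z_n,y)\le f(q,y)$. The same proof therefore works if (f2) is replaced by two conditions: $f$ is uniformly continuous on bounded subsets of $C\times C$, and each $f(\cdot,y)$ is sequentially weakly upper semicontinuous. This admits $f(x,y)=\langle x,y-x\rangle$ on $C=H$, which violates (f2) when $H$ is infinite-dimensional. For other algorithms, uniform continuity on bounded sets was used by Iusem and Mohebbi [8], and joint weak continuity was removed by Dinh, Thanh, Tuyen and Chen [6].
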